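# When Are Rank-imbalanced True Solutions Critical In Robust Low-rank Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_1$-loss for recovering a $d_1\times d_2$ matrix $X^\star$ of rank $r$, where $d_1\ge d_2$, from Gaussian measurements with outliers. The model is a product $W_1W_2$ with inner dimension $k$. A theorem of Ma and Fattahi states that, with fewer than order $d_1k$ measurements, no factorization of $X^\star$ with a high-rank factor is a critical point. We show that this statement fails, and we determine the correct threshold for every pair of factor ranks. Suppose that $n$ measurements are clean, that $d_1r\ll n\ll d_1^2$, and that the outliers form any fixed fraction of the sample. Then the largest value of $\operatorname{rank}W_1+\operatorname{rank}W_2$ at a critical factorization of $X^\star$ is
$$\min\Big\{k+r,\ 2r+(1-o(1))\sqrt{(d_1-d_2)^2+4n}\Big\}.$$
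For square matrices, the threshold is of order $dr+k^2$ rather than $dk$. The proof shows that a random affine family of matrices has a real low-rank member with bounded coefficients almost as soon as a dimension count allows one.

## 1 Introduction

An over-parameterized model represents the ground truth in many ways. All representations have the same loss, but the landscape around them can differ. A method that converges to critical points can learn the truth only through a representation that is critical. This leads to a basic question: *which representations of the ground truth are critical points, and from what sample size on?*

We answer this question for robust asymmetric matrix sensing. The answer for a representation fixed in advance is very different from the answer for the best one.

### 1.1 Rank-imbalanced True Solutions

We observe $y_i=\langle A_i,X^\star\rangle+\epsilon_i$ for $i=1,\dots,m$, and minimize
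$$f(W_1,W_2)=\frac1m\sum_{i=1}^m\big|y_i-\langle A_i,W_1W_2\rangle\big|,\qquad W_1\in\mathbb R^{d_1\times k},\ W_2\in\mathbb R^{k\times d_2}.$$
Throughout, $d_1\ge d_2\ge k\ge r=\operatorname{rank}X^\star\ge1$. Following Ma and Fattahi [MF], a pair with $W_1W_2=X^\star$ is a *true solution*, and its *factorized rank* is $\operatorname{rank}W_1+\operatorname{rank}W_2$. It is *rank-imbalanced* if its factorized rank exceeds $2k/3$.

In the regime $d_1r\lesssim m\lesssim d_1k$, [MF] classifies true solutions by factorized rank. Those of factorized rank $2r$ are strict saddle points. The second statement of [MF, Theorem 3] asserts that no rank-imbalanced one is critical, provided that $d_2/d_1$ is bounded away from $0$ and $1$. The authors conclude that first-order methods cannot reach these solutions, and suggest that the condition on $d_2/d_1$ might be relaxed.

### 1.2 Summary of Contributions

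**The threshold for criticality.** For every shape, every pair of factor ranks and every number of outliers, we find the sample size at which some true solution with those ranks becomes critical. Our upper and lower bounds always match up to universal constants. They also match in the leading constant in a wide range, for instance for square matrices whose larger factor rank $j$ satisfies $\sqrt{dr}\ll j\ll d$.

**A counterexample.** The assertion of [MF] quoted above is false as stated. If $d_1=2d_2$, a true solution of the largest possible factorized rank is critical once $m\gtrsim d_1r$, whatever the value of $k$. For square matrices with $\sqrt{dr}\ll k\ll d$, the assertion holds up to $(1+o(1))k^2/9$ clean measurements and fails beyond that point.

**What survives.** The assertion is correct for each true solution fixed in advance. The conclusion that rank-imbalanced solutions are not local minima also survives, because the new critical points are strict saddles.

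| Shape | Factor ranks | Needed for a fixed true solution to be critical | Threshold for some true solution to be critical |
|---|---|---|---|
| $d_1=2d_2$ | $(r,k)$ | $n\ge d_1k$ | $n\asymp d_1k$ |
| $d_1=2d_2$ | $(k,r)$ | $n\ge d_2k$ | $n\asymp d_1r$ |
| $d_1=d_2=d$ | $(k,r)$ | $n\ge dk$ | $n\asymp dr+k^2$ |

*Table 1: Number $n$ of clean measurements, when the outliers form a fixed fraction of the sample. The last entry is $(1+o(1))k^2$ if $\sqrt{dr}\ll k\ll d$.*

### 1.3 Proof Idea: Low-rank Certificates in a Cube

A true solution is critical exactly when its factors annihilate a *certificate* $G+\sum_iz_iA_i$. Here $G$ comes from the outliers, the sum runs over the clean measurements, and $z\in[-1,1]^n$. High-rank factors need a certificate with a large kernel.

Prescribing a $j$-dimensional kernel for a $d\times d$ matrix imposes $dj$ linear equations. Asking only that such a kernel exist imposes $j^2$ nonlinear equations. The difficulty is to solve these over the reals, inside the cube, with barely more unknowns than equations. We do so in three steps.

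1. On a random section of the variety of low-rank matrices, a random linear function has no local minimum.
2. We plant a solution at the center of the cube. By the first step, its connected component in the solution set reaches faces of large codimension. This forces the component to have large mean width, so it contains a solution of a perturbed problem.
3. A Gaussian matrix is very close to a matrix with a large kernel. A change of measure therefore removes the planting.

### 1.4 Related Work

**Landscape at the true solutions.** With order $d_1k$ measurements and a minority of outliers, all true solutions are global minima [DJCQZ, MF]. Gong, Lai and Ma [GLM] prove criticality of true solutions in robust PCA. They treat factors of rank $r$ and refer to [MF] for the possible non-criticality of the others. Wang, Ma and Fattahi [WMF] show that over-parameterized true solutions can lack an identifiable manifold. We know of no earlier threshold for the existence of critical true solutions with high-rank factors.

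**Real solutions of algebraic systems.** Over $\mathbb C$, a dimension count decides whether a generic space of matrices has a nonzero low-rank member. Over $\mathbb R$, parity arguments settle special dimensions [FFL], but they give no control over the coefficients. Montanari and Subag [MS] solve nearly square real systems of independent Gaussian polynomials. Our equations are determinantal, and the solution must lie in a prescribed cube.

**Borrowed techniques.** The dimension count in Section 5 is in the style of [BVB]. Gayet and Welschinger [GW] combine the Kac–Rice formula with the rarity of definite random matrices to bound the number of components of random hypersurfaces, and Proposition 2 uses the same mechanism. Optimizing a random linear function to saturate many coordinates of a cube is a device from discrepancy theory [ES]. Passing from a planted model to a null model through an exponentially small failure probability follows [AC].

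**Notations.** Matrix spaces carry the Frobenius inner product, and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive universal constants, and a subscript $\eta$ marks dependence on $\eta$. We write $a\ll b$ for $a=o(b)$.

## 2 Main Results

### 2.1 Problem Formulation

**Assumption 1.** The matrices $A_i$ have independent standard Gaussian entries. The noise vector $\epsilon$ is fixed, with $\epsilon_i=0$ for $i\le n$ and $\epsilon_i\ne0$ for $n<i\le m$, where $m>n$.

This assumption is in force throughout. Noise that is independent of the $A_i$, as in [MF], is covered by conditioning.

A point $\mathbf W$ is *critical* if the Clarke subdifferential $\partial f(\mathbf W)$ contains $0$. As in [MF], a critical point is a *strict saddle* if there are a direction $\Delta\mathbf W$ and a number $c'>0$ such that $f(\mathbf W+\gamma\Delta\mathbf W)\le f(\mathbf W)-c'\gamma^2$ for all small $\gamma\ge0$.

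By Sylvester's inequality, the factor ranks $(k_1,k_2)$ of a true solution satisfy $k_1,k_2\ge r$ and $k_1+k_2\le k+r$. Fix such a pair and set
$$\rho=\min\{d_1-k_1,\ d_2-k_2\},\qquad a=d_1-r-\rho,\qquad b=d_2-r-\rho .$$
Two quantities govern criticality:
$$N_\rho=r(d_1+d_2-r)+ab,\qquad D_\rho=r(d_1+d_2-r)+ab\cdot\frac{a+b}{a+b+\rho}.$$
The last term is read as $0$ if $ab=0$. Note that $d_1\le D_\rho\le N_\rho$.

### 2.2 Criticality of True Solutions

**Theorem 1 (Non-criticality of true solutions).**

* (a) If $n<N_\rho$, then almost surely no true solution with ranks $(k_1,k_2)$ is critical.
* (b) If $n^2\le c\,mD_\rho$, the same conclusion holds with probability at least $1-Ce^{-cD_\rho}$.
* (c) If $n<d_1d_2-(d_1-k_1)(d_2-k_2)$, then each fixed true solution with ranks $(k_1,k_2)$ is almost surely non-critical.

Our main result says that (a) and (b) are the only obstructions.

**Theorem 2 (Criticality of true solutions).** Let $0<\eta<1$. Suppose that
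$$(1-\eta)\,n\ge N_\rho\qquad\text{and}\qquad n^2\ge C_\eta\, mD_\rho .$$
Then, with probability at least $1-3\exp(-c_\eta n^2/m)$, some true solution with ranks $(k_1,k_2)$ is critical.

In terms of the outlier fraction $p=1-n/m$, the threshold is therefore
$$m\asymp\frac{N_\rho}{1-p}+\frac{D_\rho}{(1-p)^2}.$$
When $D_\rho\ll(1-p)N_\rho$, the transition is sharp and occurs at $n=(1+o(1))N_\rho$. Only the number of clean measurements matters in that case.

**Corollary 1 (Square-root law).** Consider a sequence of instances with $m=O(n)$ and $d_1r\ll n\ll d_1^2$. With probability tending to one, the largest factorized rank of a critical true solution is
$$\min\Big\{k+r,\ 2r+(1-o(1))\sqrt{(d_1-d_2)^2+4n}\Big\}.$$

To compare with [MF, Theorem 3], take $d_1=2d_2$, $k\gg r$ and $(k_1,k_2)=(k,r)$. Then $b=0$ and $N_\rho=D_\rho\le2d_1r$. For fixed $p$, a rank-imbalanced true solution is thus critical once $m\gtrsim d_1r$, which contradicts that theorem.

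The proof in [MF] treats the case where $W_2$ has high rank, using a singular value bound that needs $d_1>d_2$. It then declares the case where $W_1$ has high rank to be identical. The first two rows of Table 1 show that the two cases differ.

**Theorem 3 (Strict saddle property).** If $n\le d_2k/6$, then almost surely every critical true solution is a strict saddle point.

Section 3 collects the tools we need. Section 4 proves Theorem 2, Section 5 proves Theorem 1 and Corollary 1, and Section 6 proves Theorem 3.

## 3 Preliminaries

### 3.1 Critical Points and Certificates

Let $X^\star=U\Sigma V^\top$ be a compact singular value decomposition. Define
$$\mathcal N=\{Y:U^\top Y=0,\ YV=0\},\qquad\mathcal V_\rho=\{Y\in\mathcal N:\operatorname{rank}Y\le\rho\}.$$
The space $\mathcal N$ is isometric to $\mathbb R^{(\rho+a)\times(\rho+b)}$. Hence $\mathcal V_\rho$ is a closed cone of codimension $N_\rho$ in $\mathbb R^{d_1\times d_2}$. Define also
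$$G=-\sum_{i>n}\operatorname{sgn}(\epsilon_i)A_i,\qquad\mathcal C=\Big\{G+\sum_{i\le n}z_iA_i:\ z\in[-1,1]^n\Big\}.$$
The matrix $\bar G=G/\sqrt{m-n}$ is standard Gaussian and independent of $A_1,\dots,A_n$.

**Lemma 1.** A true solution is critical if and only if some $Y\in\mathcal C$ satisfies $W_1^\top Y=0$ and $YW_2^\top=0$. Some true solution with ranks $(k_1,k_2)$ is critical if and only if $\mathcal C\cap\mathcal V_\rho\ne\emptyset$.

*Proof.* The function $mf$ is a convex function of $W_1W_2$, and the subdifferential of this convex function at $X^\star$ is $\mathcal C$. The first claim is then the chain rule [Cl, Theorem 2.3.10].

The column space of $W_1$ contains that of $U$, and the column space of $W_2^\top$ contains that of $V$. So a matrix $Y$ as in the first claim lies in $\mathcal N$ and has rank at most $\rho$.

Conversely, let $Y\in\mathcal C\cap\mathcal V_\rho$. Choose $P$ with $k_1-r$ independent columns in $\ker Y^\top\cap\ker U^\top$, and $Q$ with $k_2-r$ independent columns in $\ker Y\cap\ker V^\top$. Then $W_1=[U\Sigma,\,P,\,0,\,0]$ and $W_2=[V,\,0,\,Q,\,0]^\top$ form a critical true solution with ranks $(k_1,k_2)$. □

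### 3.2 Tools for Gaussian Processes

We use the following standard results.

**Concentration** [Le]. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/2}$.

**Gordon's inequality** [Go]. Let $S$ be a compact subset of the unit sphere of $\mathbb R^n$. If $\Gamma\in\mathbb R^{u\times n}$ and $g\in\mathbb R^n$ are standard Gaussian, then
$$\mathbb E\min_{x\in S}\|\Gamma x\|\ge\sqrt u-1-\mathbb E\max_{x\in S}\langle g,x\rangle .$$

**Hypercontractivity** [Ja, Chapter 5]. A polynomial $P$ of degree at most $q$ in jointly Gaussian variables satisfies $\|P\|_{L^4}\le3^{q/2}\|P\|_{L^2}$. By Hölder's inequality, $\|P\|_{L^2}\le3^q\|P\|_{L^1}$. Hence, for every event $\mathcal E$,
$$\mathbb E\big[|P|\mathbf 1_{\mathcal E}\big]\le3^q\,\mathbb P(\mathcal E)^{1/2}\,\mathbb E|P|.\tag{1}$$

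**Kac–Rice formula** [AW, Theorems 6.2 and 6.4, Proposition 6.5]. Let $\Phi$ be a smooth Gaussian field from an open subset of $\mathbb R^q$ to $\mathbb R^q$, such that each $\Phi(x)$ has a density $p_x$. Almost surely, all zeros of $\Phi$ are nondegenerate. For every open set $\mathcal O$ of $q\times q$ matrices,
$$\mathbb E\,\#\{x:\Phi(x)=0,\ \Phi'(x)\in\mathcal O\}=\int\mathbb E\big[|\det\Phi'(x)|\,\mathbf 1_{\Phi'(x)\in\mathcal O}\ \big|\ \Phi(x)=0\big]\,p_x(0)\,dx .\tag{2}$$

We also use basic facts on semialgebraic sets [BCR]. They have finitely many connected components, and semialgebraic maps do not increase their dimension.

### 3.3 Two Lemmas on Gaussian Matrices

The first lemma explains the quantity $D_\rho$.

**Lemma 2.** We have $cD_\rho\le\mathbb E\operatorname{dist}(\bar G,\mathcal V_\rho)^2\le D_\rho$.

*Proof.* The component of $\bar G$ orthogonal to $\mathcal N$ contributes $r(d_1+d_2-r)$. The rest is $\sum_{i=1}^b\sigma_{\rho+i}(M)^2$, where $M$ is a standard Gaussian matrix of size $(\rho+a)\times(\rho+b)$. The claim is immediate if $\rho=0$ or $b=0$, so assume that $\rho\ge1$ and $a\ge b\ge1$.

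For the upper bound, write $M=[M_1,M_2]$, where $M_1$ has $\rho$ columns. Put $S=M_1^\top M_1$ and $Z=S^{-1}M_1^\top M_2$. The matrix
$$O=\begin{bmatrix}-Z\\ I_b\end{bmatrix}(I+Z^\top Z)^{-1/2}$$
has $b$ orthonormal columns, so $M-MOO^\top$ has rank at most $\rho$. Given $M_1$, the columns of $M_2-M_1Z$ are independent standard Gaussian vectors in an $a$-dimensional space, and they are independent of $Z$. Therefore
$$\mathbb E\|MO\|_F^2=a\,\mathbb E\operatorname{tr}(I+Z^\top Z)^{-1}.$$
We have $Z^\top Z=\Xi^\top S^{-1}\Xi$, where $\Xi=S^{-1/2}M_1^\top M_2$ is standard Gaussian and independent of $M_1$. The Woodbury identity gives
$$\operatorname{tr}(I+Z^\top Z)^{-1}=b-\operatorname{tr}\,\Xi^\top(S+\Xi\Xi^\top)^{-1}\Xi .$$
The matrix $S+\Xi\Xi^\top$ is a sum of $\rho+a+b$ independent, identically distributed rank-one terms. By symmetry, the last trace has mean $b\rho/(\rho+a+b)$. This proves the upper bound.

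For the lower bound, $\sigma_{\rho+i}(M)$ is at least the smallest singular value of the first $\rho+i$ columns of $M$. By [RV, Theorem 1.1], a standard Gaussian $s\times t$ matrix with $s\ge t$ satisfies $\mathbb E\sigma_{\min}^2\ge c(\sqrt s-\sqrt{t-1})^2$. Hence
$$\sum_{i=1}^b\mathbb E\sigma_{\rho+i}(M)^2\ge c\sum_{i=1}^b\frac{(a-i+1)^2}{4(\rho+a)}\ge\frac{c\,a^2b}{12(\rho+a)}\ge\frac c{24}\cdot\frac{ab(a+b)}{a+b+\rho}.\qquad\square$$

The second lemma holds however ill-conditioned the quadratic form is.

**Lemma 3.** Let $Q$ be a quadratic form on an orthogonal sum $T_+\oplus T_-$ that vanishes on both summands. On a uniformly random $\ell$-dimensional subspace, $Q$ is positive definite with probability at most $2e^{-\ell^2/320}$.

*Proof.* Write $Q(\xi)=2\xi_+^\top\beta\,\xi_-$ for a matrix $\beta$. Realize the subspace as the range of a standard Gaussian matrix with blocks $\Gamma_+$ and $\Gamma_-$. The restricted form has matrix $\Gamma_+^\top\beta\,\Gamma_-+\Gamma_-^\top\beta^\top\Gamma_+$.

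Given $\Gamma_+$, this matrix has the law of $S\Xi+\Xi^\top S$, where $S=(\Gamma_+^\top\beta\beta^\top\Gamma_+)^{1/2}$ and $\Xi$ is a standard Gaussian $\ell\times\ell$ matrix. After a rotation, $S=\operatorname{diag}(s_1,\dots,s_\ell)$. If some $s_i$ is zero, a diagonal entry vanishes and the form is not definite.

Otherwise, consider the congruent matrix $M=S^{-1/2}(S\Xi+\Xi^\top S)S^{-1/2}$. Its entries on and above the diagonal are independent centered Gaussians. They have variance $4$ on the diagonal and $s_i/s_j+s_j/s_i\ge2$ off it. So $M$ has the law of $M_0=\Xi+\Xi^\top$ plus an independent matrix. Anderson's inequality [An] says that translating a symmetric convex set cannot increase its centered Gaussian measure. It gives $\mathbb P(\|M\|_*\le t)\le\mathbb P(\|M_0\|_*\le t)$.

We have $\mathbb E\|M_0\|_F\ge\ell^{-1}\sum_{i,j}\mathbb E|(M_0)_{ij}|\ge2\ell/\sqrt\pi$, and the operator norm of $M_0$ has mean at most $4\sqrt\ell$. Since $\|M_0\|_F^2\le\|M_0\|_*\|M_0\|$, the Cauchy–Schwarz inequality yields $\mathbb E\|M_0\|_*\ge\ell^{3/2}/\pi$.

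Take $t=\ell^{3/2}/(2\pi)$. If $M\succ0$, then $\operatorname{tr}M=\|M\|_*$, so either $\|M\|_*\le t$ or $\operatorname{tr}M\ge t$. The function $\|M_0\|_*$ is $2\sqrt\ell$-Lipschitz in $\Xi$, and $\operatorname{tr}M$ is centered Gaussian with variance $4\ell$. Each of the two events thus has probability at most $e^{-t^2/(8\ell)}\le e^{-\ell^2/320}$. □

## 4 Criticality via Planted Certificates

The core of the proof is the following statement, in which a point of $\mathcal V_\rho$ is planted at the center of a cube.

**Proposition 1.** For every $0<\eta<1$ there is $\alpha\in(0,1)$ with the following property. Suppose that $(1-\eta)n\ge N_\rho$ and $n\ge C_\eta d_1$. Fix $R>0$ and a matrix $Y_0\in\mathcal V_\rho$ of rank $\rho$. Let $B_1,\dots,B_n$ be independent standard Gaussian matrices. With probability at least $1-2e^{-\alpha^2n/2}$, there is $x\in[-R,R]^n$ such that
$$Y_0+\sum_{i=1}^nx_iB_i\in\mathcal V_\rho\qquad\text{and}\qquad\frac1n\sum_{i=1}^nx_i=\alpha R .$$

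We first deduce Theorem 2 from it.

### 4.1 Proof of Theorem 2

The hypotheses give $n\ge n^2/m\ge C_\eta D_\rho\ge C_\eta d_1$, so Proposition 1 applies. Set
$$R=\frac1{2\sqrt m},\qquad\theta=\alpha R\sqrt n<1 .$$
We may write $\bar G=\sqrt{1-\theta^2}\,G'+\theta E$, where $G',E,A_1,\dots,A_n$ are independent standard Gaussian matrices. Condition on $G'$. Let $Y_0$ be the point of $\mathcal V_\rho$ nearest to $\sqrt{1-\theta^2}\,G'$. It has rank $\rho$ almost surely, and
$$\bar G=Y_0+\theta(E+\mu),\qquad\|\mu\|_F\le\operatorname{dist}(G',\mathcal V_\rho)/\theta,\tag{3}$$
where $\mu$ depends only on $G'$.

Let $\mathcal F$ be the set of tuples $(E,A_1,\dots,A_n)$ for which no $z\in[-1,1]^n$ satisfies
$$Y_0+\theta E+\frac1{\sqrt{m-n}}\sum_{i\le n}z_iA_i\in\mathcal V_\rho .\tag{4}$$
Since $\mathcal V_\rho$ is a cone, (3) shows that $\mathcal C\cap\mathcal V_\rho=\emptyset$ exactly when $(E+\mu,A_1,\dots,A_n)\in\mathcal F$.

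**The planted problem.** Put
$$B_i=A_i-\frac1n\sum_{l\le n}A_l+\frac E{\sqrt n}.$$
This replaces the sample mean of the $A_i$ by an independent copy, so the $B_i$ are independent and standard Gaussian. If $x$ is as in Proposition 1, then
$$\sum_ix_iB_i=\theta E+\sum_i(x_i-\alpha R)A_i .$$
Thus $z_i=\sqrt{m-n}\,(x_i-\alpha R)$ satisfies (4), and $|z_i|\le2R\sqrt m=1$. It follows that $\mathbb P(\mathcal F)\le2e^{-\alpha^2n/2}$.

**Removing the planting.** The likelihood ratio of $E+\mu$ with respect to $E$ has second moment $e^{\|\mu\|_F^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal C\cap\mathcal V_\rho=\emptyset\mid G')\le\sqrt2\,\exp\Big(\frac{\|\mu\|_F^2}2-\frac{\alpha^2n}4\Big).$$
Let $t=\alpha^2n/(8\sqrt m)$. If $C_\eta\ge64/\alpha^4$, then $D_\rho\le t^2$. By Lemma 2 and concentration, $\operatorname{dist}(G',\mathcal V_\rho)\le2t$ with probability at least $1-e^{-t^2/2}$. On this event, $\|\mu\|_F\le2t/\theta=\alpha\sqrt n/2$. Hence
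$$\mathbb P(\mathcal C\cap\mathcal V_\rho=\emptyset)\le e^{-t^2/2}+\sqrt2\,e^{-\alpha^2n/8}\le3e^{-c_\eta n^2/m}.$$
Lemma 1 completes the proof. □

### 4.2 Proof of Proposition 1

We need the following property of random sections of $\mathcal V_\rho$, which is proved in Section 4.3.

**Proposition 2.** Fix a matrix $X_0$ that either lies outside $\mathcal V_\rho$ or has rank $\rho$. Let $L$ be a uniformly random subspace of $\mathbb R^{d_1\times d_2}$ of dimension $N_\rho+\kappa$, where $\kappa\ge Cd_1$. Let $H_0$ be an independent standard Gaussian matrix. With probability at least $1-e^{-c\kappa^2}$, the function $\langle H_0,\cdot\rangle$ has no local minimum on $\mathcal V_\rho\cap(X_0+L)$.

Write $\mathcal Bx=\sum_ix_iB_i$ and $\mathcal Z=\{x:Y_0+\mathcal Bx\in\mathcal V_\rho\}$. Let $\mathcal K$ be the connected component of $0$ in $\mathcal Z\cap[-R,R]^n$. Put $u=\lfloor\eta n/3\rfloor$. Let $g\in\mathbb R^n$ and $\Gamma\in\mathbb R^{u\times n}$ be standard Gaussian, independent of each other and of $\mathcal B$. We take $C_\eta$ large enough for each estimate below.

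**Step 1: no local minima on large flats.** Let $F\subseteq\mathbb R^n$ be a fixed affine subspace of dimension at least $N_\rho+u$. We claim that $\langle g,\cdot\rangle$ has a local minimum on $\mathcal Z\cap F$ with probability at most $e^{-cu^2}$.

Write $F=x_0+F_0$, with $F_0$ linear and $x_0\perp F_0$. If $\dim F_0>d_1d_2$, then $\mathcal Z\cap F$ is invariant under translation by the nonzero space $F_0\cap\ker\mathcal B$. Almost surely $g$ is not orthogonal to this space, so there is no local minimum.

Otherwise, $x\mapsto Y_0+\mathcal Bx$ is almost surely a bijection from $F$ onto $X_0+L$, where $X_0=Y_0+\mathcal Bx_0$ and $L=\mathcal BF_0$. The matrix $X_0$ is independent of the restriction of $\mathcal B$ to $F_0$. It equals $Y_0$ if $x_0=0$, and otherwise it lies outside $\mathcal V_\rho$ almost surely.

Up to an additive constant, the objective becomes $\langle H,\cdot\rangle$ for a nonzero $H\in L$. The law of $(L,H/\|H\|_F)$ is invariant under all orthogonal maps of $\mathbb R^{d_1\times d_2}$. It is therefore the same as when $L$ is uniform and $H$ is the projection of $H_0$ onto $L$. The claim follows from Proposition 2.

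**Step 2: $\mathcal K$ meets random subspaces far from the origin.** Condition on $\Gamma$. Consider the nonempty flats obtained from $\ker\Gamma$ by fixing at most $u$ coordinates at $\pm R$. There are at most $3^n$ of them, and each has dimension at least $n-2u\ge N_\rho+u$. By Step 1, outside an event of probability $3^ne^{-cu^2}\le e^{-n}/2$, there is no local minimum on $\mathcal Z\cap F$ for any such flat $F$.

Let $x$ minimize $\langle g,\cdot\rangle$ over the component of $0$ in $\mathcal Z\cap\ker\Gamma\cap[-R,R]^n$. This component is compact and relatively open, and it is contained in $\mathcal K$. Let $F$ be the flat obtained from $\ker\Gamma$ by fixing the coordinates at which $|x_i|=R$. Near $x$ this flat lies in the cube, so $x$ is a local minimum on $\mathcal Z\cap F$. Outside the exceptional event, more than $u$ coordinates must therefore be fixed, and $\|x\|\ge R\sqrt u$.

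By Markov's inequality, with probability at least $1-e^{-n}$ over $\mathcal B$, the compact set
$$S=\{x/\|x\|:\ x\in\mathcal K,\ \|x\|\ge R\sqrt u\}$$
meets $\ker\Gamma$ with conditional probability at least $1/2$. Fix such a $\mathcal B$.

**Step 3: $\mathcal K$ is wide.** The variable $\min_{x\in S}\|\Gamma x\|$ has median $0$ and variance at most $1$, so its mean is at most $1$. Gordon's inequality gives $\mathbb E\max_{x\in S}\langle g,x\rangle\ge\sqrt u-2$. Since $0\in\mathcal K$,
$$\mathbb E\max_{x\in\mathcal K}\langle g,x\rangle\ge R\sqrt u\,(\sqrt u-2)\ge\eta Rn/4 .$$
Choose $\tau\ge1$, depending only on $\eta$, with $\mathbb E(|g_1|-\tau)_+\le\eta/8$. Let $\sigma$ be a uniformly random sign vector. Truncating the entries of $g$ at $\pm\tau$ gives
$$\mathbb E\max_{x\in\mathcal K}\langle g,x\rangle\le\tau\,\mathbb E\max_{x\in\mathcal K}\langle\sigma,x\rangle+\eta Rn/8 .$$
Here we used that $\mathbb E\max_{x\in\mathcal K}\sum_i\sigma_iw_ix_i$ is convex in $w\in[-\tau,\tau]^n$, and so is largest at a vertex.

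Set $\alpha=\eta/(16\tau)$. Then $\max_{x\in\mathcal K}\langle\sigma,x\rangle$ has mean at least $2\alpha Rn$. Changing one sign changes it by at most $2R$. By the bounded differences inequality, it is at least $\alpha Rn$ with probability at least $1-e^{-\alpha^2n/2}$.

**Step 4: conclusion.** Replacing each $B_i$ by $\sigma_iB_i$ preserves the law of $\mathcal B$ and flips the corresponding coordinates of $\mathcal K$. So $\max_{x\in\mathcal K}\sum_ix_i$ has the same unconditional law as $\max_{x\in\mathcal K}\langle\sigma,x\rangle$. It is thus at least $\alpha Rn$ with probability at least $1-e^{-n}-e^{-\alpha^2n/2}$. Since $\mathcal K$ is connected and contains $0$, it then contains a point with $\sum_ix_i=\alpha Rn$. □

### 4.3 Proof of Proposition 2

Let $v=d_1d_2-N_\rho$ be the dimension of $\mathcal V_\rho$, and put $\nu=v-\kappa$. Realize $L$ as the orthogonal complement of independent standard Gaussian matrices $H_1,\dots,H_\nu$. Let $\mathcal M_t$ be the manifold of rank-$t$ matrices in $\mathcal N$.

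For $Y\ne X_0$, the map $(H_1,\dots,H_\nu)\mapsto(\langle H_i,Y-X_0\rangle)_i$ is onto. By Sard's theorem, in the form of parametric transversality, the following holds almost surely: at every point $Y\ne X_0$ of $\mathcal M_t\cap(X_0+L)$, the functionals $H_1,\dots,H_\nu$ are linearly independent on the tangent space $T_Y\mathcal M_t$. A local minimum $Y\neq X_0$ of rank $t$ therefore has Lagrange multipliers $\lambda$ with
$$\Lambda:=H_0+\sum_{i=1}^\nu\lambda_iH_i\ \perp\ T_Y\mathcal M_t .$$

**The point $X_0$.** Suppose that $X_0\in\mathcal M_\rho$. Since $\nu+1\le v$, the functionals $H_0,\dots,H_\nu$ are almost surely independent on the fixed space $T_{X_0}\mathcal M_\rho$. So $X_0$ is not a local minimum.

**Points of rank $t<\rho$.** Almost surely, $H_0,\dots,H_\nu$ are independent on $\mathcal N$. At a local minimum $Y$ of rank $t<\rho$, there is thus a rank-one matrix $P\in\mathcal N$ with $\langle\Lambda,P\rangle<0$. The implicit function theorem gives a smooth curve $Y(s)\in\mathcal M_t$ with $Y(0)=Y$ and $Y(s)+sP\in X_0+L$. The curve $Y(s)+sP$ lies in $\mathcal V_\rho$. Along it, $\langle H_0,\cdot\rangle$ has derivative $\langle\Lambda,P\rangle<0$ at $s=0$, a contradiction.

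**Points of rank $\rho$.** Identify $\mathcal N$ with $\mathbb R^{(\rho+a)\times(\rho+b)}$. Cover $\mathcal M_\rho$ by at most $2^{d_1}$ charts $Y(w)=Y_1Y_2$. In each chart, $\rho$ chosen rows of $Y_1$ form the identity matrix, $Y_2$ has full row rank $\rho$, and $w\in\mathbb R^v$ lists the remaining entries.

Fix a chart, remove the point where $Y(w)=X_0$, and define
$$\Phi(w,\lambda)=\nabla_{w,\lambda}\Big[\langle H_0,Y(w)\rangle+\sum_{i=1}^\nu\lambda_i\langle H_i,Y(w)-X_0\rangle\Big].$$
This is a Gaussian field in $q=v+\nu\le2d_1^2$ variables. Its $\lambda$-block is nondegenerate because $Y(w)\ne X_0$. Given $H_1,\dots,H_\nu$, its $w$-block is nondegenerate because of $H_0$. So the Kac–Rice formula applies.

Let $\mathcal O$ be the open set of $q\times q$ matrices whose $ww$-block is positive definite on the kernel of their $\lambda w$-block. A local minimum gives a zero of $\Phi$ at which this restricted form is positive semidefinite. The zero is almost surely nondegenerate, so the form is definite and $\Phi'\in\mathcal O$. We claim that, for every $(w,\lambda)$,
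$$\mathbb P\big(\Phi'(w,\lambda)\in\mathcal O\ \big|\ \Phi(w,\lambda)=0\big)\le2e^{-(\kappa-2)^2/320}.\tag{5}$$

To prove this, write $Y=Y(w)$ and $T=T_Y\mathcal M_\rho$. The conditioning says that $\Lambda\perp T$ and that $H_i\perp Y-X_0$ for $1\le i\le\nu$. Under it, the $ww$-block represents the form
$$Q(\xi)=\frac{d^2}{ds^2}\Big|_{s=0}\langle\Lambda,Y(s)\rangle,\qquad\xi\in T,$$
where $Y(s)$ is any smooth curve in $\mathcal M_\rho$ through $Y$ with velocity $\xi$. The choice of curve does not matter because $\Lambda\perp T$.

The space $T$ is the orthogonal sum of
$$T_+=\{\xi\in\mathcal N:\operatorname{row}\xi\subseteq\operatorname{row}Y\},\qquad T_-=\{\xi\in\mathcal N:\operatorname{col}\xi\subseteq\operatorname{col}Y,\ \operatorname{row}\xi\perp\operatorname{row}Y\}.$$
For $\xi$ in either summand, the line $Y+s\xi$ stays in $\mathcal V_\rho$. Hence $Q$ vanishes on both. Let $T'_\pm=T_\pm\cap(Y-X_0)^\perp$ and $T'=T'_+\oplus T'_-$, so that $\dim T'\ge v-2$.

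Split each $H_i$ into its components in $T'$ and in $(T')^\perp$. The condition $\Lambda\perp T'$ involves only the former components, and all remaining conditions involve only the latter. The two families therefore stay independent after conditioning, and $\Lambda$ and $Q$ are determined by the second family.

The $T'$-components $h_1,\dots,h_\nu$ of $H_1,\dots,H_\nu$ have conditional density proportional to
$$\exp\Big(-\tfrac12\sum_i\|h_i\|_F^2-\tfrac12\Big\|\sum_i\lambda_ih_i\Big\|_F^2\Big).$$
This density is invariant under orthogonal maps of $T'$. So $L\cap T'$ is a uniformly random subspace of $T'$, independent of $Q$, of dimension $\dim T'-\nu\ge\kappa-2$. If $\Phi'\in\mathcal O$, then $Q$ is positive definite on this subspace. Lemma 3 now gives (5).

The determinant of $\Phi'(w,\lambda)$ is a polynomial of degree at most $q$ in the entries of the $H_i$, whose conditional law is Gaussian. Applying (1) and (5) inside (2), we obtain
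$$\mathbb E\,\#\{\Phi=0,\ \Phi'\in\mathcal O\}\le3^q\sqrt2\,e^{-(\kappa-2)^2/640}\ \mathbb E\,\#\{\Phi=0\}.$$
The coordinates of $\Phi$ have degree at most $2$ in $(w,\lambda)$. By Bézout's theorem, $\Phi$ has at most $2^q$ nondegenerate zeros. Summing over the charts, a local minimum exists with probability at most
$$2^{d_1}\,6^{2d_1^2}\,\sqrt2\,e^{-(\kappa-2)^2/640}.$$
This is at most $e^{-c\kappa^2}$ when $\kappa\ge Cd_1$. □

## 5 Matching Lower Bounds

The almost sure statements come from a dimension count.

**Lemma 4.** Let $\mathcal X\subset\mathbb R^{d_1\times d_2}$ be a fixed semialgebraic set of codimension greater than $n$. Almost surely, $G+\operatorname{span}(A_1,\dots,A_n)$ does not meet $\mathcal X$.

*Proof.* Given $A_1,\dots,A_n$, the set $\mathcal X+\operatorname{span}(A_1,\dots,A_n)$ has dimension less than $d_1d_2$. The matrix $G$ is independent of this set and has a density. □

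*Proof of Theorem 1.* For (a), apply Lemma 4 to $\mathcal V_\rho$ and use Lemma 1. For (c), apply it to the space $\{Y:W_1^\top Y=0,\ YW_2^\top=0\}$, which has dimension $(d_1-k_1)(d_2-k_2)$.

For (b), we may assume that $n\ge1$. For $x=(x_0,\dots,x_n)$, put
$$M(x)=x_0\bar G+\sum_{i=1}^nx_iA_i,\qquad\phi(x)=\operatorname{dist}(M(x),\mathcal V_\rho).$$
We bound the increments of $\phi$ by an argument of Schechtman [Sc]. For unit vectors $x$ and $x'$, the matrices $M(x+x')$ and $M(x-x')$ are independent. Given the first, $\phi(x)-\phi(x')$ is an odd $1$-Lipschitz function of the second. It is therefore sub-Gaussian with parameter $\|x-x'\|$.

A point of $\mathcal C\cap\mathcal V_\rho$ gives a zero of $\phi$ at a unit vector $x$ proportional to $(\sqrt{m-n},z)$, where $\|z\|^2\le n$. With $e_0=(1,0,\dots,0)$, this vector satisfies $\|x-e_0\|^2\le2(1-x_0^2)\le2n/m$. Dudley's inequality [Ve, Theorem 8.1.6], applied to this spherical cap, shows that with probability at least $1-2e^{-t^2}$,
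$$\sup_{x\text{ in the cap}}|\phi(x)-\phi(e_0)|\le C\sqrt{n/m}\,(\sqrt n+t)\le C\big(n/\sqrt m+t\big).$$
By Lemma 2 and concentration, there is a universal $c_1>0$ such that $\phi(e_0)\ge c_1\sqrt{D_\rho}$ with probability at least $1-Ce^{-cD_\rho}$. Take $t$ to be a small multiple of $\sqrt{D_\rho}$. If $n^2\le c\,mD_\rho$ with $c$ small enough, then $\phi$ has no zero in the cap. □

*Proof of Corollary 1.* Put $\ell=\sqrt{(d_1-d_2)^2+4n}$. By Theorem 1(a), the ranks of a critical true solution almost surely satisfy $ab\le n$. Hence
$$k_1+k_2-2r\le a+b=\sqrt{(d_1-d_2)^2+4ab}\le\ell .$$
Together with $k_1+k_2\le k+r$, this is the upper bound.

For the lower bound, note that Section 4.1 proves $\mathcal C\cap\mathcal V_\rho\ne\emptyset$ for any $\rho\in\{0,\dots,d_2-r\}$ that satisfies the hypotheses of Theorem 2. By Lemma 1, all feasible ranks with $k_1\le r+a$ and $k_2\le r+b$ then occur at critical true solutions. In particular, the factorized rank $\min\{k+r,\,2r+a+b\}$ occurs. Fix a small $\eta>0$ and choose $\rho$ as follows.

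If $d_1-d_2\ge2\sqrt n/\eta$, take $b=0$. Then $N_\rho=D_\rho\ll n$ and $a+b=d_1-d_2\ge(1-\eta)\ell$.

Otherwise, take the largest integer $b$ with $b(b+d_1-d_2)\le(1-2\eta)n$. Then $a+b=O(\sqrt n)\ll d_1$ and $r\ll d_1$, so $\rho=(1-o(1))d_1$. It follows that $D_\rho\ll n$ and, eventually, $N_\rho\le(1-\eta)n$. Moreover, $a+b\ge(1-2\eta)\ell-2$.

In both cases the hypotheses of Theorem 2 eventually hold, because $m=O(n)$. Letting $\eta\to0$ slowly finishes the proof. □

## 6 Strict Saddle Nature

*Proof of Theorem 3.* For $z\in\mathbb R^n$, write $A(z)=\sum_{i\le n}z_iA_i$. The matrices whose kernel has dimension $j>\sqrt n$ form a set of codimension $j(j+d_1-d_2)>n$. By Lemma 4, almost surely
$$\dim\ker(G+A(z))\le\sqrt n\qquad\text{for all }z\in\mathbb R^n .$$
The rest of the argument is deterministic. Fix a critical true solution $(W_1,W_2)$. We look for a line through it along which all clean residuals remain zero.

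Call $\Delta_2\in\mathbb R^{k\times d_2}$ *bad* if, for some $z,z'\in\mathbb R^n$,
$$(G+A(z))\Delta_2^\top+A(z')W_2^\top=0 .$$
For each $(z,z')$, the solutions form a possibly empty affine space of dimension at most $k\sqrt n$. So the bad matrices form a semialgebraic set of dimension at most $2n+k\sqrt n$.

The equations $\langle A_i,W_1\Delta_2\rangle=0$, $i\le n$, define a space of dimension at least $d_2k-n$. Since $3n\le d_2k/2$ and $\sqrt n<d_2/2$, we have $d_2k-n>2n+k\sqrt n$. Choose a $\Delta_2$ in this space that is not bad.

Then $G\Delta_2^\top$ is not in the span of the matrices $A_i\Delta_2^\top$ and $A_iW_2^\top$, $i\le n$. Hence there is $\Delta_1$ with
$$\langle A_i,\Delta_1\Delta_2\rangle=\langle A_i,\Delta_1W_2\rangle=0\quad(i\le n),\qquad\langle G,\Delta_1\Delta_2\rangle=-1 .$$
Put $\xi=\Delta_1W_2+W_1\Delta_2$. Along the line $(W_1+\gamma\Delta_1,W_2+\gamma\Delta_2)$ the clean residuals vanish, and for small $\gamma$ the other residuals keep their signs. Therefore
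$$f(W_1+\gamma\Delta_1,W_2+\gamma\Delta_2)-f(W_1,W_2)=\frac{\gamma\langle G,\xi\rangle-\gamma^2}m .$$
If $Y\in\mathcal C$ is the certificate from Lemma 1, then $\langle G,\xi\rangle=\langle Y,\xi\rangle=0$. So the loss decreases by exactly $\gamma^2/m$. □

## 7 Discussion and Future Directions

A high factor rank does not by itself prevent a true solution from being critical. For square matrices with $dr\ll n\ll dk$ and a fixed fraction of outliers, strict saddles occur at every factorized rank up to about $\min\{k+r,\,2r+2\sqrt n\}$, and no critical true solution occurs above that value. Many of these saddles exist far below the sample size at which a fixed solution of the same ranks could be critical.

Two questions remain. First, when $D_\rho$ is comparable to $(1-p)N_\rho$ or larger, we locate the threshold only up to a constant factor, and the exact constant should depend on $p$ and on the shape. Second, our proof gives existence and no algorithm. Convergence to a critical point does not rule out rank-imbalanced true solutions, so whether the sub-gradient method can approach them has to be decided from its dynamics.
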